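\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,fullpage}

\def\eps{\varepsilon}
\def\oPr{\overline{Pr}}
\def\Snet{S^{net}}
\def\Gh{\widehat{G}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}\ }
\newenvironment{proof}{\medskip\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf A Sharp Concatenation Theorem for\\
Time-averaged Statistical Service Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An effective service curve is a guarantee that a node may violate, at each
instant, with a given probability. Known rules for concatenating such guarantees
deteriorate with time, or assume a bound on a time scale, or require a decaying
family of violation probabilities and give up part of the service rate. We prove
a concatenation theorem for the time-averaged violation probability that has none
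of these restrictions and assumes no independence. For each network service curve
that the deterministic calculus would guarantee, it bounds this probability by an
explicit, possibly infinite, multiple of the sum of the per-node probabilities.
For any given finite arrival envelope, the multiplier is best possible. For a
leaky-bucket flow of rate $\rho$ through rate-latency nodes with rates $R_h>\rho$
and violation probabilities $\eps_h$, the worst-case time-averaged probability of
exceeding the deterministic delay bound is exactly
$\min\{1,\sum_h \eps_h/(1-\rho/\min_{k>h}R_k)\}$. Averaging cannot be omitted:
already for these flows and nodes, a delay guarantee at a prescribed time $t$
must lose a factor of order $\log t$.
\end{abstract}

\section{Introduction}

In the deterministic network calculus, a path of nodes with service curves
$S^1,\dots,S^H$ can be treated as one node whose service curve is the min-plus
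convolution $\Snet=S^1*\dots*S^H$ \cite{ACOR,Chang,LBT}. Suppose now that node
$h$ meets its guarantee at any given time only with probability $1-\eps_h$. The
output of the path depends on the upstream guarantees at random times, which may
lie arbitrarily far in the past. It is therefore unclear what the path
guarantees, and with what probability.

Burchard, Liebeherr, and Patek \cite{BLP} call such guarantees {\em effective
service curves}. They show that a shifted version of $\Snet$ is violated at time
$t$ with a probability that grows at most linearly in $t$. They remove the
dependence on $t$ by assuming a bound on the relevant time scale at each node, or
by strengthening the definition of service. They leave open how to find such a
time scale and whether the extra assumptions are needed. Jiang \cite{Jiang} also
works with a stronger definition, which controls a whole sample path. Ciucu,
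Burchard, and Liebeherr \cite{CBL} assume instead that each node offers a family
of curves with an integrable violation probability, and they reduce the service
rate at each hop. Ghiassi-Farrokhfal, Liebeherr, and Burchard \cite{GLB} sharpen
this result. Theirs is the strongest general theorem of this kind known to us.
Liebeherr, Burchard, and Ciucu \cite{LBC} treat violation probabilities that
decay like a power. Fidler \cite{Fidler} and Bouillard \cite{Bouillard} obtain
end-to-end bounds from moment generating functions and martingales, using
independence and much more information about the service. For networks with
window flow control, Beck and Schmitt \cite{BS} control the deviation of the
service from subadditivity, and Shekaramiz, Liebeherr, and Burchard \cite{SLB}
analyze i.i.d.\ and Markov-modulated service.

This paper keeps the original hypothesis of \cite{BLP}, one curve and one number
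per node, and bounds the end-to-end violation probability averaged over $[0,\tau]$,
uniformly in $\tau$. This also bounds the steady-state violation probability
whenever it exists. Our main result, Theorem~\ref{thm-main}, states that every
curve which the deterministic calculus would guarantee is violated with average
probability at most
\[
\eps_H+\kappa_1\,(\eps_1+\dots+\eps_{H-1})\ ,
\]
where $\kappa_1\le\infty$ is computed from the curves and the arrival envelope.
For a finite envelope, no smaller coefficient is valid
(Theorem~\ref{thm-opt}). For a leaky-bucket flow whose rate is below that of the
path, $\kappa_1$ is finite for $\Snet$ shifted by any positive amount, with no
reduction of the rate (Corollary~\ref{cor-shift}). If, in addition, the nodes
have rate-latency curves, the deterministic delay and backlog bounds need no
correction at all, and we find their worst-case average violation probability
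exactly (Theorem~\ref{thm-delay}). A version of the upper bound holds for
networks with window feedback (Theorem~\ref{thm-feedback}). Finally,
Theorem~\ref{thm-fixed} improves the two bounds of \cite{BLP} for effective
service curves at a prescribed time, and shows that their dependence on $t$ cannot
be removed without some further assumption. Thus the extra assumptions of
\cite{BLP} can be dropped for averages and in steady state, but not for
guarantees at every instant.

The concatenation proofs in \cite{BLP,CBL,GLB,LBC} apply a union bound over a
grid of times. We instead compare, on each sample path, the total time during
which the network fails with the total time during which its nodes fail. Each
failure of the network is traced backwards through the nodes. Traces that meet
the same outage of a node merge, so that each outage is charged only once. Some
ingredients are familiar. The backward trace underlies the deterministic
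concatenation theorem, and the merging of optimal paths is a standard device in
last-passage percolation. Charging deadline misses to sporadic overload is used
in real-time scheduling \cite{QHE}. One step in Section~\ref{sec-rate} is the
rising sun argument of Riesz \cite{Riesz}. We use the continuous-time fluid model
of \cite{BLP}, and allow arbitrary dependence between nodes, between arrivals and
service, and across time.

Section~\ref{sec-prelim} fixes notation and states the earlier theorems.
Section~\ref{sec-main} contains the concatenation theorem and its converse.
Section~\ref{sec-rate} treats rate-latency nodes. Section~\ref{sec-ext} discusses
feedback and guarantees at a prescribed time, and Section~\ref{sec-concl}
concludes.

\section{Preliminaries on the Network Calculus}
\label{sec-prelim}

\subsection{Curves and Operators}

A {\em curve} is a nondecreasing, left-continuous function
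$f:\mathbb{R}\to[0,\infty]$ that vanishes for $t\le0$. The convolution of two
curves is given for $t\ge 0$ by
\[
f*g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}\ ,
\]
and vanishes for $t<0$. It is associative, commutative, and monotone, and
$f*g\le\min\{f,g\}$. For $a\ge 0$, the curve $\delta_a$ equals $0$ for $t\le a$
and $\infty$ for $t>a$, so that $f*\delta_a(t)=f(t-a)$. We write $|V|$ for
Lebesgue measure and $[x]_+=\max\{x,0\}$, and we set $\infty\cdot0=0$.

\begin{lemma}\label{lem-basic}
Let $f$ and $g$ be curves.
\begin{enumerate}
\item $f*g$ is a curve, and the infimum defining it has a largest minimizer.
\item The set $V=\{t: f(t)<g(t)\}$ has at most countably many connected
components. Each is an interval of positive length whose left endpoint is
nonnegative and does not belong to $V$.
\end{enumerate}
\end{lemma}
The appendix contains the proof, together with a remark on measurability.

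\subsection{Arrivals and Effective Service Curves}

A flow traverses nodes $1,\dots,H$ in this order, where $H\ge2$. Its cumulative
arrivals are $A=D^0$, its cumulative departures from node $h$ are
$D^h\le D^{h-1}$, and $D=D^H$. All of these are random curves with finite values.
The end-to-end backlog and delay are
\[
B(t)=A(t)-D(t)\ ,\qquad W(t)=\inf\{d\ge0: A(t-d)\le D(t)\}\ .
\]
An {\em arrival envelope} is a non-random subadditive curve $A^*$ with
$A(t)-A(s)\le A^*(t-s)$ for all $s\le t$, so that $A*A^*=A$. We allow
$A^*=\delta_0$, which places no restriction on the arrivals.

A non-random curve $S^h$ is an {\em effective service curve} for node $h$, with
violation probability $\eps_h$, if
\begin{equation}\label{eq-eff}
Pr\{t\in V_h\}\le\eps_h\quad\mbox{for all $t$}\ ,\qquad\mbox{where}\quad
V_h=\{t: D^h(t)<D^{h-1}*S^h(t)\}\ .
\end{equation}
We call the components of $V_h$ the {\em outages} of node $h$. We put
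$\Snet=S^1*\dots*S^H$. The next two theorems are quoted for comparison only. In
the first, $a$ denotes the total shift, which is written as $(H-1)a$ in
\cite{BLP}.

\begin{theorem}{\bf Concatenation with a Shift \cite[Theorems 4 and 5]{BLP}.}
\label{thm-BLP}
Let Eqn.~(\ref{eq-eff}) hold with $\eps_h=\eps$. For all $a,t>0$,
\[
Pr\{D(t)<A*\Snet*\delta_a(t)\}\le\eps\bigl(1+(H-1)^2\,t/a\bigr)\ .
\]
Suppose also that the nodes have {\em time scale} $T_0$, that is,
Eqn.~(\ref{eq-eff}) remains true when the values of $S^h$ on $(T_0,\infty)$ are
replaced by $\infty$. Then the right-hand side can be replaced by
$H\eps\bigl(1+(H-1)((H-1)T_0+a)/(2a)\bigr)$.
\end{theorem}

\begin{theorem}{\bf Concatenation with a Rate Reduction \cite[Theorem 1]{GLB}.}
\label{thm-GLB}
For each $y\ge0$, let node $h$ offer an effective service curve $S^h_y$ with
violation probability $\eps_h(y)$, where $S^h_y\ge S^h_{y+z}\ge[S^h_y-z]_+$ for
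$z\ge0$, and where $\eps_h(\cdot)$ is integrable for $h<H$. For all $y_h\ge0$ and
$a_h,\gamma_h>0$, the function
\[
\Bigl[S^1_{y_1}*\dots*S^H_{y_H}\Bigl(t-\sum_{h<H}a_h\Bigr)
-\sum_{h<H}\gamma_h t\Bigr]_+
\]
is a network service curve whose violation probability at each time is at most
\[
\eps_H(y_H)+\sum_{h<H}\frac{1}{\gamma_ha_h}\int_{y_h}^\infty\eps_h(y)\,dy\ .
\]
\end{theorem}

\section{Statistical Calculus in the Time Average}
\label{sec-main}

For a family of events $F(t)$ we define
\[
\oPr\{F(t)\}=\sup_{\tau>0}\ \frac1\tau\int_0^\tau Pr\{F(t)\}\,dt\ .
\]
By Fubini's theorem, $\oPr\{F(t)\}\le\eps$ says that, for every $\tau$, the
expected time in $[0,\tau]$ during which $F$ occurs is at most $\eps\tau$. If
$Pr\{F(t)\}$ converges as $t\to\infty$, its limit is then at most $\eps$. If
$Pr\{F(t)\}$ is nondecreasing, it is at most $\eps$ for every $t$. The latter
case includes the backlog and delay tails of initially empty links in series
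with jointly stationary arrivals and capacities \cite{Loynes}.

We call $S^h$ a {\em mean effective service curve} with violation probability
$\eps_h$ if $\oPr\{t\in V_h\}\le\eps_h$. Every effective service curve has this
property.

\subsection{Concatenation}

Let $G$ be a candidate for a network service curve, and put $\Gh=A^**G$. We
assume that $\Gh\le\Snet$. Since $A*G=A*\Gh$, this is the condition under which
the deterministic calculus guarantees $G$. Define
\begin{equation}\label{eq-kappa}
\kappa=\sup_{v>0}\ \frac1v\,\bigl|\{u>0:\ \Snet(u-v)<\Gh(u)\}\bigr|\ .
\end{equation}
Thus, if the service is postponed by $v$, it lags behind $\Gh$ for a total time
of at most $\kappa v$. To account for the node at which the postponement occurs,
let $P^h=S^1*\dots*S^h$ and $Q^h=S^{h+1}*\dots*S^H$, with $Q^H=\delta_0$, and
define
\begin{equation}\label{eq-kappah}
\kappa_h=\sup_{x\ge0,\ v>0}\ \frac1v\,
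\bigl|\{y>0:\ P^h(x)+Q^h(y-v)<\Gh(x+y)\}\bigr|\ .
\end{equation}
We have $\kappa_h\le\kappa$, because
$P^h(x)+Q^h(y-v)\ge\Snet(x+[y-v]_+)\ge\Snet(x+y-v)$. If $\Gh$ is not identically
zero, taking $x=0$ and $v\to\infty$ gives $\kappa_h\ge1$. In that case
$\kappa_H=1$, since for $h=H$ the set lies in $(0,v]$.

\begin{theorem}{\bf Concatenation of Mean Effective Service Curves.}
\label{thm-main}
Let a flow with arrival envelope $A^*$ traverse $H$ nodes in series, which offer
mean effective service curves $S^h$ with violation probabilities $\eps_h$. Every
curve $G$ with $A^**G\le\Snet$ satisfies
\begin{equation}\label{eq-main}
\oPr\{D(t)<A*G(t)\}\ \le\ \eps_H+\kappa_1\sum_{h<H}\eps_h
\ \le\ \eps_H+\kappa\sum_{h<H}\eps_h\ .
\end{equation}
\end{theorem}

The conclusion has the same form as the hypothesis, so the theorem can be
applied repeatedly. With $\eps_h=0$ and $G=\Snet$, it gives the deterministic
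concatenation formula almost surely, since by Lemma~\ref{lem-basic} a violation
set of measure zero is empty.

\begin{proof}
Fix a sample path and $\tau>0$, and let $U=\{t: D(t)<A*G(t)\}$. We first attach
to each time a chain of earlier times. We then group the chains, and finally
measure the contribution of each group to $U$.

\step{Step 1: Backward chains.}
For $t\in V_h$, let $b_h(t)$ be the left endpoint of the outage containing $t$.
For $t\notin V_h$, let $b_h(t)=t$. By Lemma~\ref{lem-basic}, $b_h(t)\notin V_h$.
Let $p_h(s)$ be the largest $p\in[0,s]$ that minimizes $D^{h-1}(p)+S^h(s-p)$. The
{\em chain} of $t\ge 0$ is defined by
\[
t_H=t\ ,\qquad s_h=b_h(t_h)\ ,\qquad t_{h-1}=p_h(s_h)\qquad(h=H,\dots,1)\ .
\]
It satisfies $0\le t_0\le s_1\le t_1\le\dots\le s_H\le t_H$ and
$(s_h,t_h]\subseteq V_h$. Since $s_h\notin V_h$,
\[
D^h(t_h)\ \ge\ D^h(s_h)\ \ge\ D^{h-1}(t_{h-1})+S^h(s_h-t_{h-1})\ .
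\]
Summing over $h$ gives $D(t)\ge A(t_0)+\sum_hS^h(s_h-t_{h-1})$. The arrival
envelope gives
\[
A*G(t)\le\inf_{t_0\le s\le t}\{A(t_0)+A^*(s-t_0)+G(t-s)\}=A(t_0)+\Gh(t-t_0)\ .
\]
Let $v=\sum_h(t_h-s_h)$ be the time that the chain spends in outages. The
remaining intervals have total length $t-t_0-v$. Hence, for $t\in U$,
\begin{equation}\label{eq-chain}
\Snet(t-t_0-v)\ \le\ \sum_{h=1}^HS^h(s_h-t_{h-1})\ <\ \Gh(t-t_0)\ .
\end{equation}

\step{Step 2: Merging of chains.}
We call $s_1$ the {\em root} of the chain. If $t_h$ lies in an outage $I$ of node
$h$, then $s_h$ is the left endpoint $s$ of $I$, and the root equals
\[
r(h,I)=b_1\circ p_2\circ\dots\circ b_{h-1}\circ p_h(s)\ ,
\]
where $r(1,I)=s$. This value depends only on $h$ and $I$, and we call it the root
of the outage. For $r\ge0$, let $v(r)$ be the sum of $|I\cap[0,\tau]|$ over all
$h<H$ and all outages $I$ of node $h$ with root $r$. Each outage has exactly one
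root. Therefore $v(r)>0$ for at most countably many $r$, and
\begin{equation}\label{eq-partition}
\sum_rv(r)=\sum_{h<H}|V_h\cap[0,\tau]|\ .
\end{equation}
If $t\le\tau$, $t\notin V_H$, and the chain of $t$ has root $r$, then each
nonempty interval $(s_h,t_h]$ lies in an outage of a node $h<H$ with root $r$.
It follows that $v\le v(r)$.

\step{Step 3: Measuring the violations.}
Let $t\in U\setminus V_H$ with $t\le\tau$ have root $r$. By
Eqn.~(\ref{eq-chain}) and $\Gh\le\Snet$ we have $v>0$. Thus $v(r)>0$ and
$y=t-r\ge v>0$. The length $x=s_1-t_0=r-p_1(r)$ depends only on $r$. Since
$\sum_{h\ge2}(s_h-t_{h-1})=y-v\ge y-v(r)$, Eqn.~(\ref{eq-chain}) yields
\[
P^1(x)+Q^1(y-v(r))<\Gh(x+y)\ .
\]
By Eqn.~(\ref{eq-kappah}), all such $t$ with root $r$ lie in one set of measure
at most $\kappa_1v(r)$. We sum over $r$ and use Eqn.~(\ref{eq-partition}) to
obtain
\begin{equation}\label{eq-path}
|U\cap[0,\tau]|\ \le\ |V_H\cap[0,\tau]|+\kappa_1\sum_{h<H}|V_h\cap[0,\tau]|\ .
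\end{equation}
Taking expectations and dividing by $\tau$ proves the theorem.
\end{proof}

We apply the theorem to the network service curve of Theorem~\ref{thm-BLP}.

\begin{corollary}\label{cor-shift}
In Theorem~\ref{thm-main}, suppose that $A^*(t)\le\sigma+\rho t$ and
$\Snet(t)\ge R[t-L]_+$ for $t>0$, where $\sigma,L\ge 0$ and $0\le\rho<R$. Let
$T=(\sigma+RL)/(R-\rho)$. For every $a>0$,
\[
\oPr\{D(t)<A*\Snet*\delta_a(t)\}\ \le\
\eps_H+\max\Bigl\{\frac Ta\,,\ \frac R{R-\rho}\Bigr\}\sum_{h<H}\eps_h\ .
\]
If $\Snet(t)=R[t-L]_+$, the same holds with $T=\sigma/(R-\rho)$.
\end{corollary}

Here $T$ is computed from the envelope at the entrance of the network, whereas
$T_0$ in Theorem~\ref{thm-BLP} is an assumption on every node. For equal
$\eps_h$ and small $a$, the bound is of order $H\eps T/a$, in place of
$H^3\eps T_0/a$.

\begin{proof}
For $G=\Snet*\delta_a$ we have $\Gh(u)\le\min\{\Snet(u-a),A^*(u-a)\}$. The set in
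Eqn.~(\ref{eq-kappa}) is therefore empty for $v\le a$. For $v>a$, its elements
satisfy $u>a$ and $R(u-v-L)<\sigma+\rho(u-a)$, that is,
\begin{equation}\label{eq-range}
0\ <\ u-a\ <\ T+\frac R{R-\rho}\,(v-a)\ .
\end{equation}
The right-hand side is at most $v\max\{T/a,R/(R-\rho)\}$. If
$\Snet(t)=R[t-L]_+$, then $\Gh(u)\le A^*(u-a-L)$. In this case
Eqn.~(\ref{eq-range}) holds with $u-a-L$ in the middle and $T=\sigma/(R-\rho)$.
\end{proof}

\subsection{Optimality of the Constant}

\begin{theorem}{\bf Converse to the Concatenation Theorem.}
\label{thm-opt}
Let $S^1,\dots,S^H$ and $G$ be curves, and let $A^*$ be a finite subadditive
curve with $0\not\equiv A^**G\le\Snet$. For any numbers $0<k_h<\kappa_h$ there is
an $\eps_0>0$ with the following property. Whenever $\sum_h\eps_h\le\eps_0$,
there is a network with arrival envelope $A^*$ that satisfies
Eqn.~(\ref{eq-eff}) and has
\[
\oPr\{D(t)<A*G(t)\}\ \ge\ \sum_{h=1}^Hk_h\eps_h\ .
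\]
\end{theorem}

Taking $\eps_h=0$ for $h\ge2$, we see that $\kappa_1$ is the smallest constant
$K$ for which the bound $K\sum_h\eps_h$ always holds. This is true for each
choice of the curves separately.

All $H$ coefficients in Eqn.~(\ref{eq-main}) are optimal when
$S^h(t)=R_h[t-L_h]_+$ and the last node has the smallest rate. To see this, let
$h<H$ and $x=L_1+\dots+L_h$. Then $P^h(x)+Q^h(y-v)=\Snet(x+y-v)$, and $\Gh$
vanishes on $[0,x]$. Hence $\kappa_h=\kappa$.

Our lower bounds all use the same type of network. Node $h$ has output
$D^h(t)=D^{h-1}*S^h(t)$, except on certain disjoint intervals
$(\alpha,\alpha+v]$, where it is {\em frozen} at the value
$D^{h-1}*S^h(\alpha)$. Then $D^h$ is a curve, $D^h\le D^{h-1}*S^h\le D^{h-1}$,
and $V_h$ is contained in the union of these intervals. In particular,
$D\le D^h*Q^h$. If node $h$ is frozen on $(\alpha,\alpha+v]$ with $\alpha\ge0$,
it follows for $y>0$ that
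\begin{equation}\label{eq-freeze}
D(\alpha+y)\ \le\ D^h(\alpha+\min\{y,v\})+Q^h(y-v)\ \le\
A*P^h(\alpha)+Q^h(y-v)\ .
\end{equation}

\begin{proof}
By Eqn.~(\ref{eq-kappah}), we can choose $x_h$, $v_h$, and $\ell<\infty$ such
that the sets
\[
Y_h=\{y\in(0,\ell-x_h]:\ P^h(x_h)+Q^h(y-v_h)<\Gh(x_h+y)\}
\]
satisfy $|Y_h|>k_hv_h$. Choose $M$ so large that $M|Y_h|\ge(M+\ell)k_hv_h$ for
all $h$, and set $\eps_0=\min_hv_h/M$.

Let $\theta$ be uniform on $[0,M]$, and let $A(t)=A^*(t-\theta)$. This flow has
envelope $A^*$, and $A*G(t)=\Gh(t-\theta)$. Independently of $\theta$, select at
most one node, choosing node $h$ with probability $\eps_hM/v_h$. Freeze the
selected node on $(\theta+x_h,\theta+x_h+v_h]$. A given time lies in this
interval with probability at most $v_h/M$, so Eqn.~(\ref{eq-eff}) holds.

Since $A(\theta)=0$, we have $A*P^h(\theta+x_h)\le P^h(x_h)$. If node $h$ is
selected, Eqn.~(\ref{eq-freeze}) therefore shows that $D<A*G$ on the set
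$\theta+x_h+Y_h\subseteq[0,M+\ell]$. The expected violation time in $[0,M+\ell]$
is at least $\sum_h\eps_hM|Y_h|/v_h\ge(M+\ell)\sum_hk_h\eps_h$.
\end{proof}

\section{Statistical Calculus with Rate-Latency Guarantees}
\label{sec-rate}

In this section we assume that
\begin{equation}\label{eq-model}
S^h(t)=R_h[t-L_h]_+\ ,\qquad A^*(t)=\sigma+\rho t\quad(t>0)\ ,\qquad
0<\rho<R=\min_hR_h\ .
\end{equation}
With $L=\sum_hL_h$, the deterministic calculus gives the delay bound
$L+\sigma/R$ and the backlog bound $\sigma+\rho L$. Let
$R_{>h}=\min_{k>h}R_k$, so that $R_{>0}=R$ and $R_{>H}=\infty$, and put
\[
\mu_h=\frac1{1-\rho/R_{>h}}\ ,\qquad\eps^*=\sum_{h=1}^H\mu_h\eps_h\ .
\]
The next result is exact for all values of the $\eps_h$ and every order of the
rates.

\begin{theorem}{\bf Exact Worst Case for Delay and Backlog.}
\label{thm-delay}
Assume Eqn.~(\ref{eq-model}), and let $\eps_1,\dots,\eps_H\in[0,1]$.
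\begin{enumerate}
\item If the $S^h$ are mean effective service curves with violation
probabilities $\eps_h$, then
\[
\oPr\{W(t)>L+\sigma/R\}\le\eps^*\ ,\qquad
\oPr\{B(t)>\sigma+\rho L\}\le\eps^*\ .
\]
\item For all $d,\eta>0$ there is a network satisfying Eqn.~(\ref{eq-eff}) in
which, for all sufficiently large $t$,
\[
Pr\{W(t)>d\}=Pr\{B(t)>\rho d\}\ \ge\ \min\{1,\eps^*\}-\eta\ .
\]
\end{enumerate}
\end{theorem}

Thus the worst-case average violation probability is $\min\{1,\eps^*\}$ at the
deterministic bounds, and larger bounds do not reduce it. For example, ten nodes
of rate $2\rho$ with $\eps_h=10^{-6}$ give $\eps^*=1.9\cdot10^{-5}$.

\begin{proof}
For $c\ge0$, let $G_c(u)=Rc+\rho(u-L-c)$ for $u>L+c$, and $G_c(u)=0$ otherwise.
For $c=\sigma/R$ we have $G_c=A^**\delta_{L+c}$, so that
$A*G_c(t)=A(t-L-\sigma/R)$. For $c=0$ the envelope gives
$A(t)-A*G_0(t)\le\sigma+\rho L$. The first claim therefore follows if we show
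that, on each sample path, the set $U=\{t:D(t)<A*G_c(t)\}$ satisfies
\begin{equation}\label{eq-goal}
|U\cap[0,\tau]|\le\sum_{h=1}^H\mu_h\,|V_h\cap[0,\tau]|\ .
\end{equation}
Steps 1--3 prove this inequality, and Step 4 proves the second claim.

\step{Step 1: Removing the latencies.}
Let $\Lambda_h=L_1+\dots+L_h$ and $\Lambda_0=0$. Define curves by
$\tilde D^h(t)=D^h(t+\Lambda_h)$ and $\tilde S^h(t)=R_ht$ for $t>0$. Since
$D^{h-1}\ge\tilde D^{h-1}*\delta_{\Lambda_{h-1}}$, we have
\[
D^{h-1}*S^h(t+\Lambda_h)\ \ge\ \tilde D^{h-1}*\tilde S^h(t)\ .
\]
The sets $\tilde V_h$ and $\tilde U$ of the new system, which has no latencies,
thus satisfy $\tilde V_h+\Lambda_h\subseteq V_h$ and $\tilde U+L=U$.
Eqn.~(\ref{eq-goal}) is trivial for $\tau\le L$, and otherwise follows from the
same inequality for the new system on $[0,\tau-L]$. The construction of chains
does not use $D^h\le D^{h-1}$, so it applies to the new system. We may therefore
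assume that $L=0$.

\step{Step 2: The chains with a given root.}
We use chains and roots as in the proof of Theorem~\ref{thm-main}. Fix a root
$r$, which also fixes $t_0=p_1(r)$. Define
\[
f=\sum_{h<H}\ \sum_{I:\,r(h,I)=r}\mu_h\,{\bf 1}_{I\cap[0,\tau]}\ ,\qquad
\Phi(z)=\int_{t_0}^zf\ -\ [z-t_0-c]_+\quad(z\ge t_0)\ .
\]
Let $t\in U\setminus V_H$ with $t\le\tau$ have root $r$. By
Eqn.~(\ref{eq-chain}) and $A^**G_c\le G_c$, we have $t>t_0+c$ and
\begin{equation}\label{eq-linear}
\sum_{h=1}^HR_h(s_h-t_{h-1})<Rc+\rho(t-t_0-c)\ .
\end{equation}
Put $s_0=t_0$, and note that $s_H=t$. Define a positive nondecreasing step
function on $(t_0,t]$ by $\phi=R_{>h}-\rho$ on $(s_h,s_{h+1}]$, for
$0\le h<H$. On $(t_h,s_{h+1}]$ we have $\rho+\phi(1-f)\le R_{>h}\le R_{h+1}$. On
$(s_h,t_h]$ we have $f\ge\mu_h=R_{>h}/\phi$, and hence $\rho+\phi(1-f)\le0$. The
integral of $\rho+\phi(1-f)$ over $(t_0,t]$ is therefore at most the left-hand
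side of Eqn.~(\ref{eq-linear}). It follows that
\[
\int_{t_0}^t\phi\,(1-f)\ <\ (R-\rho)c\ \le\ \int_{t_0}^{t_0+c}\phi\ ,
\qquad\mbox{and so}\qquad\int_{t_0}^t\phi\,\Phi'>0\ .
\]
The function $\phi$ is a nonnegative linear combination of the indicators of the
intervals $(s_h,t]$. Consequently $\Phi(t)>\Phi(s_h)$ for some $h$.

\step{Step 3: The rising sun argument.}
By Step 2, $t$ belongs to $O\cap(t_0+c,\infty)$, where
\[
O=\Bigl\{z>t_0:\ \Phi(z)>\min_{[t_0,z]}\Phi\Bigr\}
\]
depends only on $r$. The set $O$ is open. It is bounded, because $\Phi$
eventually has slope $-1$. On a component $(\alpha,\beta)$ of $O$, the running
minimum of $\Phi$ is constant, and it agrees with $\Phi$ at both endpoints. Thus
$\Phi(\alpha)=\Phi(\beta)$, which means that
$|(\alpha,\beta)\cap(t_0+c,\infty)|=\int_\alpha^\beta f$. Summing over the
components gives $|O\cap(t_0+c,\infty)|\le\int f$. The set $O$ is empty unless
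$v(r)>0$. We sum over the countably many remaining roots and add
$|V_H\cap[0,\tau]|$. Since $\mu_H=1$, this proves Eqn.~(\ref{eq-goal}).

\step{Step 4: A matching example.}
If $\eps^*>1$, we divide all $\eps_h$ by $\eps^*$, so we may assume
$\eps^*\le1$. Let $A(t)=\rho t$, so that $W=B/\rho$. Divide the time axis into
periods of length $M$, with a uniformly distributed phase. Place in each period,
in the same positions, disjoint slots of lengths $\mu_h\eps_hM$ for
$h=1,\dots,H$. Freeze node $h$ during the first $v_h=\eps_hM$ time units of each
of its slots. Then Eqn.~(\ref{eq-eff}) holds. For a slot of node $h$ that begins
at $\alpha\ge0$, Eqn.~(\ref{eq-freeze}) gives
\[
B(\alpha+y)\ \ge\ \rho y-R_{>h}[y-v_h]_+\ .
\]
The right-hand side exceeds $\rho d$ for $d<y<\mu_hv_h-(\mu_h-1)d$. This covers
the slot except for a set of measure at most $\mu_hd$. For $t\ge M$ we obtain
$Pr\{B(t)>\rho d\}\ge\eps^*-d\sum_h\mu_h/M$, and the claim follows for large
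$M$.
\end{proof}

For a leaky-bucket flow and the usual families $S^h_y(t)=[R_ht-y]_+$,
Theorem~\ref{thm-delay} improves in the time average, and hence in steady state,
on every delay bound obtained from Theorem~\ref{thm-GLB}. Let the functions
$\eps_h(\cdot)$ be nonincreasing, and take any parameters $y_h,a_h,\gamma_h$ in
that theorem. A finite delay bound requires $\sum_{h<H}\gamma_h\le R-\rho$. Now
apply Theorem~\ref{thm-delay} to the single curves with parameters
$y_h'=y_h+R_ha_h$ for $h<H$ and $y_H'=y_H$. Their convolution is the curve of
Theorem~\ref{thm-GLB} without the rate reduction, so our delay bound is no
larger. For the violation probabilities, we have
\[
\frac1{\gamma_ha_h}\int_{y_h}^\infty\eps_h(y)\,dy\ \ge\
\frac{R_h}{\gamma_h}\,\eps_h(y_h')\ \ge\
\frac{R-\rho}{\gamma_h}\cdot\mu_h\eps_h(y_h')\qquad(h<H)\ .
\]
Each of these terms is thus reduced by a factor of at least
$(R-\rho)/\gamma_h\ge1$. When the $\gamma_h$ are equal, the factor is at least
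$H-1$.

\section{Extensions of the Calculus}
\label{sec-ext}

\subsection{Networks with Feedback}

With feedback, a chain can visit the same node arbitrarily often. Each outage
still has only one root, so each node is still counted once.

Consider a directed graph on $\{0,\dots,H\}$ with no link into the source $0$.
Vertex $h$ carries a finite random curve $D^h$, with $D^0=A$ and $D^H=D$. Each
link $(j,h)$ carries a curve $S^{jh}$ and a {\em window} $w_{jh}\ge0$. We assume
that every vertex $h\ge1$ has an incoming link with window zero, and that every
directed cycle has a positive total window. Vertex $h$ is expected to deliver
\[
C^h(t)=\min_{(j,h)}\bigl\{w_{jh}+D^j*S^{jh}(t)\bigr\}\ ,
\]
which is a curve, and we set $V_h=\{t:D^h(t)<C^h(t)\}$. This model includes
window flow control and the synchronization of parallel branches. The
deterministic network service curve is
\[
\Snet(t)=\inf_\pi\{w(\pi)+S^\pi(t)\}\ ,
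\]
where $\pi$ ranges over the walks from $0$ to $H$, $w(\pi)$ is the total window of
$\pi$, and $S^\pi$ is the convolution of the curves along $\pi$
\cite{ACOR,Chang}. We define $\kappa$ by Eqn.~(\ref{eq-kappa}) with this $\Snet$.

\begin{theorem}{\bf Network Service Curves with Feedback.}
\label{thm-feedback}
In such a network, let $A$ have envelope $A^*$, and let
$\oPr\{t\in V_h\}\le\eps_h$ for $h=1,\dots,H$. Every curve $G$ with
$A^**G\le\Snet$ satisfies
\[
\oPr\{D(t)<A*G(t)\}\ \le\ \kappa\sum_{h=1}^H\eps_h\ .
\]
\end{theorem}

\begin{proof}
Fix a sample path and $\tau>0$. From a pair $(h,t)$ with $h\ge1$, move to the
pair $(j,p)$ that attains the minimum in $C^h(s)$ at $s=b_h(t)$. In case of ties,
take the smallest $j$ and then the largest $p$. Since $s\notin V_h$,
\[
D^h(t)\ \ge\ D^h(s)\ \ge\ D^j(p)+w_{jh}+S^{jh}(s-p)\ .
\]
When this move is iterated, the accumulated window never exceeds
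$D^h(t)<\infty$. Any $H$ consecutive moves that avoid the source traverse one of
finitely many simple cycles, each of which has a positive window. The iteration
therefore ends at some pair $(0,r)$, and we now call $r$ the root of $(h,t)$. All
points of an outage make the same first move, so they have the same root. Define
$v(r)$ as before, but including the outages of all $H$ vertices. Then
$\sum_rv(r)=\sum_{h\le H}|V_h\cap[0,\tau]|$.

Suppose that $t\le\tau$ and $D(t)<A*G(t)$, and let $r$ be the root of $(H,t)$.
The intervals that its chain spends in outages are pairwise disjoint, and they
lie in outages with root $r$. Their total length $v$ is thus at most $v(r)$. The
chain follows a walk from $0$ to $H$ in reverse, so that, as in
Eqn.~(\ref{eq-chain}), $\Snet(t-r-v)<\Gh(t-r)$. This forces $v>0$, and it gives
$\Snet(t-r-v(r))<\Gh(t-r)$. By Eqn.~(\ref{eq-kappa}), all such $t$ with root $r$
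lie in a set of measure at most $\kappa v(r)$. It remains to sum over $r$ and
take expectations.
\end{proof}

As an example, place the path of Eqn.~(\ref{eq-model}) behind a throttle that
admits $\min\{A,D+w\}$, where $w>0$. Let $R'=\min\{R,w/L\}$, and assume
$\rho<R'$. Then
\[
\Snet(t)=\inf_{n\ge0}\bigl\{nw+R[t-(n+1)L]_+\bigr\}\ \ge\ R'[t-L]_+\ .
\]
For $G=\delta_d$ with $d=L+\sigma/R'$ we have $\Gh\le\Snet$, and the set in
Eqn.~(\ref{eq-kappa}) lies in $(d,\,d+R'v/(R'-\rho))$. The delay, including the
wait at the throttle, therefore satisfies
\[
\oPr\{W(t)>L+\sigma/R'\}\ \le\ \frac{\eps_1+\dots+\eps_H}{1-\rho/R'}\ .
\]

\subsection{Recovering Guarantees at a Prescribed Time}

We return to nodes in series and ask what holds without averaging.

\begin{theorem}{\bf Concatenation at a Prescribed Time.}
\label{thm-fixed}
Let Eqn.~(\ref{eq-eff}) hold, and let $a,t>0$. Then
\begin{equation}\label{eq-fixed}
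Pr\{D(t)<A*\Snet*\delta_a(t)\}\ \le\ \eps_H+K\sum_{h<H}\eps_h
\end{equation}
holds with each of the following values of $K$.
\begin{enumerate}
\item $K=t/a$, with no further assumption.
\item $K=1+(H-1)T_0/a$, if the nodes have time scale $T_0$.
\item $K=1+T/a+\lambda^{-1}\log(1+\lambda t/a)$, under the assumptions of
Corollary~\ref{cor-shift}, where $\lambda=1-\rho/R$ and
$T=(\sigma+RL)/(R-\rho)$.
\end{enumerate}
Conversely, assume Eqn.~(\ref{eq-model}) and put $q=2+R_{>1}/\rho$. For all
$d>0$ and $t\ge qd$ there is a network satisfying Eqn.~(\ref{eq-eff}), with
arrivals at the constant rate $\rho$, in which
\begin{equation}\label{eq-log}
Pr\{W(t)>d\}\ \ge\ \min\bigl\{1,\ \eps_1\lfloor\log_q(t/d)\rfloor\bigr\}\ .
\end{equation}
\end{theorem}

The first two cases have the hypotheses of Theorem~\ref{thm-BLP}, and they
reduce its leading terms by the factors $H-1$ and $H/2$, respectively. For
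$d=L+a$, the events in Eqs.~(\ref{eq-fixed}) and (\ref{eq-log}) coincide. The
logarithmic growth in the third case is therefore of the correct order. In
particular, if $\eps_1>0$, Eqn.~(\ref{eq-eff}) does not imply any finite delay
bound with a violation probability that is bounded away from one uniformly in
$t$. The weight $1/g$ below is a continuous analogue of the geometric time grid
of \cite{LBC}.

\begin{proof}
Suppose that $t\notin V_H$ and $D(t)<A*\Snet*\delta_a(t)$, and consider the chain
of $t$. By Eqn.~(\ref{eq-chain}), $\Snet(t-t_0-v)<\Snet(t-t_0-a)$, and so $v>a$.

\step{1.} We have $\sum_{h<H}|V_h\cap[0,t]|\ge v>a$. The sum has expectation at
most $t\sum_{h<H}\eps_h$, and Markov's inequality gives the claim.

\step{2.} Define the sets $V_h$ and the chain with the modified curves, which
are infinite beyond $T_0$. They are no smaller than the original curves, so
again $v>a$. Moreover, $s_h-t_{h-1}\le T_0$ for each $h$. The chain thus spends at
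most $(H-1)T_0$ time units of $(s_1,t]$ outside outages. Let
$J=(t-(H-1)T_0-a,\,t]$. Either $J$ contains $(s_1,t]$ or it is contained in it,
and in both cases $\sum_{h<H}|V_h\cap J|\ge a$. We apply Markov's inequality
again.

\step{3.} Let $g(u)=a+\lambda[u-a-T]_+$. By $v>a$ and Eqn.~(\ref{eq-range}), we
have $v>g(t-t_0)$. Since $g$ is nondecreasing,
\[
\sum_{h<H}\int_0^t\frac{{\bf 1}\{t-u\in V_h\}}{g(u)}\,du\ \ge\
\frac v{g(t-t_0)}\ >\ 1\ .
\]
The claim follows from Markov's inequality and $\int_0^tdu/g(u)\le K$.

\step{Converse.}
Let $n=\lfloor\log_q(t/d)\rfloor$ and $u_k=dq^k$. Freeze node 1 on at most one of
the disjoint intervals $(t-u_k,\,t-u_{k-1}]$, $k=1,\dots,n$, choosing each with
probability $\min\{\eps_1,1/n\}$. Then Eqn.~(\ref{eq-eff}) holds. If the $k$-th
interval is chosen, Eqn.~(\ref{eq-freeze}) gives
$B(t)\ge\rho u_k-R_{>1}u_{k-1}=2\rho u_{k-1}>\rho d$. Hence $W(t)>d$.
\end{proof}

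\section{Conclusions}
\label{sec-concl}

In the time average, effective service curves can be concatenated without a time
scale, a decaying family of violation probabilities, or independence. The
violation probability of a network service curve is controlled by how long a
postponed service lags behind it. For a finite arrival envelope, the resulting
constant $\kappa_1$ is optimal (Theorems~\ref{thm-main} and \ref{thm-opt}). For
leaky-bucket flows and rate-latency nodes, the worst case for delay and backlog
is determined exactly (Theorem~\ref{thm-delay}). At a prescribed time, the same
hypotheses entail a logarithmic loss (Theorem~\ref{thm-fixed}), so some
additional assumption, such as those of \cite{BLP}, is needed for a bound that is
uniform in time.

Two questions remain. For general curves, our upper and lower bounds give the
intermediate nodes the coefficients $\kappa_1$ and $\kappa_h$, which may differ.
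For networks with feedback, we have proved only the upper bound.

\appendix
\section{Proof of Lemma~\ref{lem-basic}}

A curve is lower semicontinuous, and hence so is $s\mapsto f(s)+g(t-s)$. Its
minimizers on $[0,t]$ form a nonempty compact set, which has a largest element.
For $0\le t'<t$ and $s\in[0,t]$, the choice $s'=\min\{s,t'\}$ gives
$f(s')+g(t'-s')\le f(s)+g(t-s)$. Thus $f*g$ is nondecreasing. If $t_n\uparrow t$,
choose minimizers $s_n$ for $t_n$ and pass to a subsequence with $s_n\to s$. Then
$\lim_nf*g(t_n)\ge f(s)+g(t-s)\ge f*g(t)$, so $f*g$ is left-continuous.

For the second part, note that $V\subseteq(0,\infty)$, and let $t\in V$. Since
$g$ is left-continuous, $f(t')\le f(t)<g(t')$ for all $t'<t$ sufficiently close
to $t$. Each component of $V$ therefore has positive length, and there are at
most countably many. If the left endpoint of a component belonged to $V$, the
component would extend further to the left, which is impossible.
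\hfill$\Box$

\medskip
The same compactness argument shows that $f*g(t)$ is the limit, as
$n\to\infty$, of the lower bounds
$\min_{0\le k<n}\{f(kt/n)+g(t-(k+1)t/n)\}$. For random curves, $f*g(t)$ is thus a
random variable, and by left-continuity it is jointly measurable in $t$ and the
sample point. This justifies our use of Fubini's theorem for the sets $U$ and
$V_h$. Chains and roots are used only on a fixed sample path, so they need not be
measurable.

\end{document}
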